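\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\title{Variance-Optimal Arm Selection: A Short Proof of the Halving Bound by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Khurshid, Ghatak and Abdulla, which bounds the probability that the halving algorithm \texttt{SHVV} misses the highest-variance arm among $K$ arms after $n$ pulls. The existing proof conditions on the surviving arms, sets aside their best quarter, and applies Markov's inequality to the rest. We replace these steps by one double count over all arms. The only result we import is McDiarmid's inequality. We obtain the error bound $3R\exp(-n/(2RH_2))$, where $R=\lceil\log_2K\rceil$ and $H_2$ is the complexity of the instance. This implies the original bound for every $K$, and has at least four times its exponent when $K$ is a power of two. It holds whether samples are discarded or retained between rounds. We also give a short proof of the same authors' misallocation bound for \texttt{UCB-VV}, with its stated constants. Finally, for sub-Gaussian mean rewards, the double count removes a factor of $K$ from an earlier bound for halving with retained samples.
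\end{abstract}

\section{Introduction and Motivation}
Variance is a basic measure of risk, and a learner facing several unknown sources of reward may need to find the most variable one. Khurshid, Ghatak and Abdulla~\cite{kga} study this task in two bandit settings. In misallocation minimization (MM), every pull of an inferior arm has unit cost. In fixed-budget best arm identification (BAI), only the final recommendation matters.

The result they designate as their main theorem, \cite[Theorem~3]{kga}, concerns BAI. For rewards in $[0,1]$ and variance gaps $\delta_i$, it bounds the error probability of their algorithm \texttt{SHVV} by
\begin{equation}
e_n\le 3\log_2(K)\exp\left(-\frac{(n-K\log_2K)^2}{8n\log_2(K)H_2}\right),
\label{eq:target}
\end{equation}
where $H_2=\max_{i\ne *}i/\delta_i^2$. The difficulty lies in the prefactor. A union bound over the arms readily gives an exponent of the right order, but costs an extra factor of $K$.

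Our proof starts by reading the definition of $H_2$ as $\delta_i^2\ge i/H_2$ for \emph{all} $i\ne*$ at once. The probability that arm $i$ beats the best arm is then bounded by a geometric sequence in $i$. We can therefore afford to count over every arm, including those already eliminated, and never need to know which arms have survived.

\subsection{Related work}
\subsubsection{Literature in bandit setting}
Sequential halving is due to Karnin, Koren and Somekh~\cite{karnin}. Their argument is the simplest we know that gives a logarithmic prefactor. In each round it
\begin{itemize}
\item conditions on the set of survivors, relying on fresh samples;
\item ranks the survivors and sets aside the best quarter;
\item bounds each remaining gap by the gap at the quartile;
\item shows that eliminating the best arm requires a third of the remaining arms to beat it, and applies Markov's inequality.
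\end{itemize}
This is the route taken in~\cite{kga}, and it also appears in \cite[Ch.~33]{ls} and~\cite{aziz}. A longer analysis in~\cite{zhao} gives guarantees for returning a nearly optimal arm. The authors of~\cite{kone} treat halving with retained samples through a union bound over all arms, and point out the resulting extra factor of $K$. Drawing all rewards in advance, as we do, is a standard device \cite{abm}, \cite[Ch.~4]{ls}.

For MM, the proof in~\cite{kga} follows the triple summation of~\cite{auer}. Shorter analyses of upper confidence bound (UCB) algorithms appear in \cite{bcb,slivkins}, and ours is an adaptation of those. The one-arm deviation bound for the sample variance is known; \cite{kga} takes it from~\cite{hou}.

\subsubsection{Literature in probability}
R\"uger~\cite{ruger78,ruger81} determined how likely it can be that at least $k$ of several arbitrarily dependent events $E_i$ occur. Our double count uses an implicit form of his upper bound: this probability $p$ satisfies $kp\le\sum_i\min\{p,\mathbb P(E_i)\}$. We claim no novelty for this inequality, and prove it where it is used. Related estimates for events of rapidly decaying probability appear in~\cite{estrada}.

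\subsection{Contributions and Organization}
\begin{enumerate}
\item {\bf Misallocation bound:} Section~II sets up the model, proves the concentration bounds, and recovers \cite[Theorem~1]{kga} with its stated constants.
\item {\bf Main theorem:} Section~III proves a stronger form of \eqref{eq:target}. The whole proof consists of Lemma~\ref{le:conc}, Lemma~\ref{le:round} and a sum over rounds.\\
{\bf Key novelty in 2):} The single display \eqref{eq:count} replaces the four steps listed above. It needs no conditioning, no ranking of survivors, no choice of threshold and no divisibility assumption on $K$.
\item {\bf Extension to mean rewards:} Section~IV applies the same display to ordinary sequential halving with retained samples.
\end{enumerate}
We do not revisit the lower bounds or the Sharpe ratio results of~\cite{kga}.

\section{Problem Formulation for Misallocation}
There are $K\ge2$ arms. Arm $i$ has a distribution $\nu_i$ on $[0,1]$ with variance $\sigma_i^2$, and a single arm $*$ has the largest variance. For $i\ne*$, the gap $\delta_i=\sigma_*^2-\sigma_i^2$ lies in $(0,1/4]$.

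Before play begins, we draw a table of independent variables $X_i(q)\sim\nu_i$, for $1\le i\le K$ and $q\ge1$. The $q$-th pull of arm $i$ reveals $X_i(q)$. This does not change the law of the observations.

\subsection{Preliminaries for upper bound}
\begin{definition}
The sample variance of $s\ge2$ numbers $x_1,\dots,x_s$ with average $\bar x$ is
\begin{equation}
\frac{1}{s-1}\sum_{q=1}^s(x_q-\bar x)^2=\frac{1}{s(s-1)}\sum_{j<q}(x_j-x_q)^2.
\label{eq:var}
\end{equation}
For $s\le1$ we set it to $0$, the initial value used in~\cite{kga}.
\end{definition}

We use McDiarmid's inequality~\cite{mcdiarmid} in the following form. If $Z$ is a function of $N$ independent variables, and changing any one of them changes $Z$ by at most $c$, then for $\epsilon>0$,
\begin{equation}
\mathbb P(Z-\mathbb EZ\ge\epsilon)\le\exp\left(-\frac{2\epsilon^2}{Nc^2}\right).
\label{eq:mcd}
\end{equation}

\begin{lemma}
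\label{le:conc}
For each arm $i$, let $V_i$ be the sample variance of $s\ge2$ entries in fixed positions of row $i$ of the table. Then
\begin{align}
\mathbb P(|V_i-\sigma_i^2|\ge\epsilon)&\le2e^{-2s\epsilon^2}&&(\epsilon>0),\label{eq:one}\\
\mathbb P(V_i\ge V_*)&\le e^{-s\delta_i^2}&&(i\ne*).\label{eq:two}
\end{align}
\end{lemma}
\begin{IEEEproof}
Each square on the right of \eqref{eq:var} lies in $[0,1]$ and has mean $2\sigma_i^2$, so $\mathbb EV_i=\sigma_i^2$. An entry occurs in $s-1$ squares, so changing it moves $V_i$ by at most $c=1/s$. Apply \eqref{eq:mcd} to $\pm V_i$ with $N=s$, and to $V_i-V_*$ with $N=2s$ and $\epsilon=\delta_i$.
\end{IEEEproof}

\subsection{\texttt{UCB-VV} Algorithm}
Let $s_i(t)$ count the pulls of arm $i$ among the first $t$ pulls, and let $V_{i,s}$ be the sample variance of $X_i(1),\dots,X_i(s)$. As in the analysis of~\cite{kga}, \texttt{UCB-VV} begins by pulling each arm once. For $t\ge K$, pull $t+1$ goes to an arm maximizing
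\begin{equation*}
B_i(t)=V_{i,s_i(t)}+\sqrt{\frac{2\log t}{s_i(t)}}.
\end{equation*}
Its misallocation is $\mathcal M(n)=\sum_{i\ne*}\mathbb E[s_i(n)]$.

\subsection{Upper bound on misallocation of \texttt{UCB-VV}}
The next theorem contains \cite[Theorem~1]{kga}. It is not used in Section~III.

\begin{theorem}
\label{th:mm}
For every $n\ge K$,
\begin{align*}
\mathcal M(n)&\le\sum_{i\ne*}\left(1+\frac{7\log n}{\delta_i^2}\right)+4\\
&\le8\sum_{i\ne*}\frac{\log n}{\delta_i^2}+1+\frac{\pi^2}{3}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:mm}.
\end{IEEEproof}

The calculation in~\cite{kga} incurs $1+\pi^2/3$ once per suboptimal arm, although the statement there has it only once. Counting failures for all arms together gives the bound as stated.

\section{Problem Formulation for BAI}
Put $L=\log_2K$ and $R=\lceil L\rceil$. \texttt{SHVV} starts from $A_0=\{1,\dots,K\}$. In round $r=0,\dots,R-1$, it pulls every arm of $A_r$ exactly $t_r$ times. The $\lceil|A_r|/2\rceil$ arms of $A_r$ with the largest sample variances form $A_{r+1}$, with ties broken arbitrarily. Thus $m_r=|A_r|=\lceil K/2^r\rceil$ is deterministic. The single arm in $A_R$ is recommended, and $e_n=\mathbb P(*\notin A_R)$.

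We allow any deterministic integers
\begin{equation}
t_r\ge\left\lfloor\frac{n}{m_rR}\right\rfloor.
\label{eq:alloc}
\end{equation}
This covers the allocation $n/(m_rL)$ of~\cite{kga}, rounded either way. Equality in \eqref{eq:alloc} is the allocation of~\cite{karnin}, which never exceeds the budget. The sample variances may be computed from the current round only (\emph{fresh samples}) or from all rounds so far (\emph{retained samples}).

Recall that $H_2=\max_{i\ne*}i/\delta_i^2$. Arms are customarily numbered by decreasing variance, but our proof works for any numbering. Since $\delta_i\le1/4$,
\begin{equation}
H_2\ge16(K-1)\ge8K.
\label{eq:H}
\end{equation}

\subsection{Upper bound on error for BAI}
We first bound the probability of losing the best arm in a given round.

\begin{lemma}
\label{le:round}
The event $F=\{*\in A_r\setminus A_{r+1}\}$ satisfies
\begin{equation*}
\mathbb P(F)\le\exp\left(1-\frac{m_rt_r}{2H_2}\right).
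\end{equation*}
\end{lemma}
\begin{IEEEproof}
Write $p=\mathbb P(F)$ and $b=t_r/H_2$. We may assume $p>0$. We may also assume $t_r\ge2$, since otherwise the bound exceeds $1$ by \eqref{eq:H}.

Every arm of $A_r$ has been pulled $t_0+\dots+t_{r-1}$ times before round $r$. The estimates in this round therefore use a deterministic block of at least $t_r$ columns of the table. For \emph{every} arm $i$, whether or not it lies in $A_r$, let $V_i$ be the sample variance of row $i$ on this block. For $i\ne*$, put $E_i=\{V_i\ge V_*\}$. By \eqref{eq:two}, $\mathbb P(E_i)\le e^{-t_r\delta_i^2}\le e^{-bi}$.

On $F$, the event $E_i$ occurs for every $i\in A_{r+1}$, hence for at least $m_r/2$ arms. Thus
\begin{equation}
\begin{aligned}
\frac{m_r}{2}\,p&\le\sum_{i\ne*}\mathbb P(F\cap E_i)\le\sum_{i\ge1}\min\{p,e^{-bi}\}\\
&\le\int_0^\infty\min\{p,e^{-bx}\}\,{\rm d}x=\frac pb\left(\log\frac1p+1\right).
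\end{aligned}
\label{eq:count}
\end{equation}
Here the integrand is nonincreasing, and equals $p$ up to $x=b^{-1}\log(1/p)$. Cancelling $p$ gives $\log(1/p)\ge bm_r/2-1$, as claimed.
\end{IEEEproof}

Summing over the rounds now yields the main theorem.

\begin{theorem}
\label{th:bai}
For rewards in $[0,1]$, with fresh or retained samples, \texttt{SHVV} satisfies
\begin{equation}
e_n\le3R\exp\left(-\frac{n}{2RH_2}\right).
\label{eq:main}
\end{equation}
In particular, \eqref{eq:target} holds for all $K\ge2$ and $n\ge K\log_2K$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:alloc}, $m_rt_r\ge n/R-K$. Lemma~\ref{le:round} and \eqref{eq:H} then bound the contribution of each of the $R$ rounds by $e^{17/16}\exp(-n/(2RH_2))$. Since $e^{17/16}<3$, this proves \eqref{eq:main}. Using $e_n\le1$ and $R\le2L$, we get
\begin{equation*}
e_n\le\sqrt{e_n}\le\sqrt{6L}\,\exp\left(-\frac{n}{8LH_2}\right).
\end{equation*}
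This implies \eqref{eq:target}, because $\sqrt{6L}\le3L$ and $(n-KL)^2\le n^2$.
\end{IEEEproof}

The condition $n\ge K\log_2K$ is implicit in~\cite{kga}: it says that the first-round allocation there is at least one pull per arm. For rewards in $[l,u]$, rescaling to $[0,1]$ leaves the decisions of \texttt{SHVV} unchanged, so the theorem holds with $(u-l)^4H_2$ in place of $H_2$.

When $K$ is a power of two, \eqref{eq:main} replaces the constant $8$ in \eqref{eq:target} by $2$. One factor of two comes from the pairwise bound \eqref{eq:two}. The other comes from \eqref{eq:count}, which uses all the arms that beat the best arm and sets none aside.

\section{Sub-Gaussian Distributions and Mean Rewards}
The count \eqref{eq:count} uses the rewards only through a pairwise comparison, so it also applies to the classical problem. Suppose arm $i$ has mean $\mu_i$ and satisfies $\mathbb E\,e^{\lambda(X_i(q)-\mu_i)}\le e^{\lambda^2v^2/2}$ for all real $\lambda$, where $v>0$. Let $*$ now be the unique arm of largest mean, and put $\Delta_i=\mu_*-\mu_i$ and $H=\max_{i\ne*}i/\Delta_i^2$.

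\begin{corollary}
Halving by sample means under \eqref{eq:alloc}, with fresh or retained samples, satisfies
\begin{equation*}
e_n\le R\exp\left(1-\frac{n/R-K}{8v^2H}\right).
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Assume $n/R\ge K$, since otherwise the bound exceeds $1$. Then every $t_r\ge1$. Define $E_i$ as before, using sample means. On a block of $s\ge t_r$ columns, the Chernoff bound gives
\begin{equation*}
\mathbb P(E_i)\le\inf_{\lambda>0}e^{-\lambda\Delta_i+\lambda^2v^2/s}=e^{-s\Delta_i^2/(4v^2)}.
\end{equation*}
Hence \eqref{eq:count} holds with $b=t_r/(4v^2H)$, so $p\le e^{1-bm_r/2}$. Sum over the rounds using $m_rt_r\ge n/R-K$.
\end{IEEEproof}

This removes the extra factor of $K$ from the one-dimensional case of the halving bound in~\cite{kone}.

\section{Future Work}
The count \eqref{eq:count} ignores the joint law of the events $E_i$, although they are independent given the row of the best arm. Exploiting this may improve the exponent further. It would also be useful to know whether a similar count removes the factor of $K$ in the multi-dimensional setting of~\cite{kone}.

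\section{Appendix}
\subsection{Proof of Theorem \ref{th:mm}}
\label{app:mm}
Call a time $t\ge K$ \emph{bad} if, for some arm $i$ and some $1\le s\le t$,
\begin{equation*}
|V_{i,s}-\sigma_i^2|>\sqrt{\frac{3\log t}{2s}}.
\end{equation*}
This cannot happen with $s=1$, as the left side is then at most $1/4$ and the right side exceeds $1$. For each other pair $(i,s)$, it has probability at most $2t^{-3}$ by \eqref{eq:one}. The expected number of bad times is thus at most
\begin{equation*}
\sum_{t\ge K}\frac{2K}{t^2}\le\frac{2K}{K-1}\le4.
\end{equation*}

Suppose $K\le t<n$, the time $t$ is not bad, and pull $t+1$ goes to an arm $i\ne*$. With $s=s_i(t)$,
\begin{equation*}
\sigma_*^2\le B_*(t)\le B_i(t)\le\sigma_i^2+\sqrt{\frac{7\log n}{s}},
\end{equation*}
since $\sqrt{3/2}+\sqrt2<\sqrt7$. Hence $1\le s\le7\log n/\delta_i^2$. Distinct pulls of arm $i$ have distinct values of $s$, so there are at most $7\log n/\delta_i^2$ such pulls.

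Adding the initial pull of each suboptimal arm, and at most one pull per bad time, proves the first inequality. The second follows from $\log n/\delta_i^2\ge16\log2>1$ and $4<1+\pi^2/3$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{kga} S.~Khurshid, G.~Ghatak, and M.~S. Abdulla, ``Variance-optimal arm selection: Misallocation minimization and best arm identification,'' arXiv:2505.11985, 2025.
\bibitem{karnin} Z.~Karnin, T.~Koren, and O.~Somekh, ``Almost optimal exploration in multi-armed bandits,'' in \emph{Proc. ICML}, 2013.
\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{aziz} M.~Aziz, E.~Kaufmann, and M.-K. Riviere, ``On multi-armed bandit designs for dose-finding clinical trials,'' arXiv:1903.07082, 2019.
\bibitem{zhao} Y.~Zhao, C.~Stephens, C.~Szepesv\'ari, and K.-S. Jun, ``Revisiting simple regret: Fast rates for returning a good arm,'' in \emph{Proc. ICML}, 2023, arXiv:2210.16913.
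\bibitem{kone} C.~Kone, E.~Kaufmann, and L.~Richert, ``Bandit Pareto set identification: The fixed budget setting,'' in \emph{Proc. AISTATS}, 2024, arXiv:2311.03992.
\bibitem{abm} J.-Y. Audibert, S.~Bubeck, and R.~Munos, ``Best arm identification in multi-armed bandits,'' in \emph{Proc. COLT}, 2010.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, pp.~235--256, 2002.
\bibitem{bcb} S.~Bubeck and N.~Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, vol.~5, 2012.
\bibitem{slivkins} A.~Slivkins, ``Introduction to multi-armed bandits,'' \emph{Found. Trends Mach. Learn.}, vol.~12, 2019.
\bibitem{hou} Y.~Hou, V.~Y.~F. Tan, and Z.~Zhong, ``Almost optimal variance-constrained best arm identification,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
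\bibitem{ruger78} B.~R\"uger, ``Das maximale Signifikanzniveau des Tests: Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung f\"uhren,'' \emph{Metrika}, vol.~25, 1978.
\bibitem{ruger81} B.~R\"uger, ``Scharfe untere und obere Schranken f\"ur die Wahrscheinlichkeit der Realisation von $k$ unter $n$ Ereignissen,'' \emph{Metrika}, vol.~28, 1981.
\bibitem{estrada} L.~F. Estrada and M.~A. H\"ogele, ``Moment estimates in the first Borel--Cantelli lemma with applications to mean deviation frequencies,'' arXiv:2204.04369, 2022.
\bibitem{mcdiarmid} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989, pp.~148--188.
\end{thebibliography}

\end{document}
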